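# Pooled Estimation for Monotone Sampling: Learning the Customization from the Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A query over coordinated samples is typically a sum over $n$ items, and it is answered by applying one nonnegative unbiased estimator to each item. That estimator has to be chosen in advance. It can be competitive on all data, like Cohen's L\* estimator, or customized to the data one expects to see.

We show that, for items with independent and known seeds, this choice can be left to the sample. Our P\* estimator passes weight between items with similar outcomes. On every data set it is nonnegative and exactly unbiased, and its variance is at most $1+2/k$ times that of the sum of L\* estimates, where $k\ge1$ is a parameter.

- For bounded queries and schemes with finitely many outcome sets, its variance exceeds that of the best item estimator in hindsight by at most a term that does not depend on $n$. This term has optimal order.
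- For every Borel problem, a version with $k\to\infty$ asymptotically attains the least expected variance possible for any unbiased estimator of the sum. It does so for all data distributions under which L\* has a finite second moment.
- On finite domains, averaged over any smooth prior supported on positive distributions, no unbiased estimator improves on its variance by more than an additive $O(1/n)$.

Under the corresponding moment condition, any nonnegative unbiased item estimator for a Borel problem can be made asymptotically optimal in the same way, at the cost of a factor $1+\epsilon$ in its second moments.

## 1 Introduction

A random sample can stand in for data that is too large to store or scan, provided that we have good estimators for our queries. Three requirements recur:

- *Unbiasedness*, so that errors cancel when estimates are added.
- *Nonnegativity*, when the estimated quantity is nonnegative.
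- *Small variance*, both in the worst case and on the data that actually occurs.

Cohen [2] studied these requirements in the following model, which captures coordinated sampling of one item across several data instances.

> A *monotone estimation problem* consists of a domain $\mathbf V$, a function $f:\mathbf V\to[0,\infty)$, and, for each $u\in(0,1]$, a partition of $\mathbf V$ into *outcome sets* $S^*(v,u)\ni v$. The partition becomes finer as $u$ decreases. Sampling $v$ means drawing a uniform *seed* $u$ and observing the *outcome* $S(v,u)$, which consists of $u$ and $S^*(v,u)$.

An *item estimator* is a function of one outcome. It is *$c$-competitive* if, on each $v$, its second moment is at most $c$ times the least possible on $v$ for a nonnegative unbiased item estimator [5]. The L\* estimator is 4-competitive [2]. A variant achieves $27/8$, and no ratio below $1.44$ is possible in general [3]. Order-optimal estimators [2, 4] instead favor data patterns that the user specifies.

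### Sum aggregates

In applications we have a data set $x=(v_1,\dots,v_n)$ and want

$$F(x)=\sum_{i=1}^n f(v_i).$$

Distinct counts, intersections and $L_p^p$ differences all have this form. Throughout, the seeds $u_1,\dots,u_n$ are independent and known. An *estimator of the sum* is any function of the $n$ outcomes. It is unbiased if its expectation is $F(x)$ for every $x\in\mathbf V^n$.

The papers above estimate $F$ by adding up a fixed item estimator. This leaves two questions open. Can we have the benefit of customization without knowing the data, and without losing competitiveness? And how much is lost by treating items one at a time? The loss can be unbounded.

> **Example 1.** Let $\mathbf V=\{(1,0),(1,p)\}$ and let $f$ be the minimum of the two entries. An entry is sampled when it is at least $u$. Take $n-1$ copies of $(1,p)$ and one copy of $(1,0)$. A nonnegative unbiased item estimator must vanish when $u>p$, so its sum has variance at least $(n-1)p(1-p)$, however it is customized. Our estimator is also nonnegative and unbiased. With $k=1$, Theorem 4.1 applied to $f/p$ bounds its variance by $p(1-p)+13$ for all $n$.

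### Contributions

**The P\* estimator** (Section 3). We construct a nonnegative unbiased estimator of the sum, with an integer parameter $k\ge1$. On every data set, its variance is at most $1+2/k$ times that of the sum of L\* estimates. It reduces to L\* when $n=1$.

**Regret** (Section 4.1). We compare with the best unbiased item estimator for the actual data set, which may even take negative values. Suppose that $f\le1$, that the outcome determines $f$ when $u\le p$, and that for each seed at most $K$ outcome sets leave $f$ undetermined. With $k=1$, P\* exceeds the benchmark variance by at most $13K/p^2$. No unbiased estimator of the sum improves on this order in general.

**Optimality for every distribution** (Section 4.2). Let the items be drawn independently from an unknown distribution $\mu$ on a possibly continuous domain, in a Borel problem. Every unbiased estimator of the sum has expected variance at least an explicit quantity $n\cdot\mathrm{opt}(\mu)$. One sequence of P\* estimators attains $n\cdot\mathrm{opt}(\mu)+o(n)$ for all $\mu$ under which L\* has a finite second moment. The same sequence is within a factor $1+O(n^{-1/2})$ of L\* on every data set.

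**Second-order optimality** (Section 4.3). On a finite domain, no unbiased estimator beats P\* by more than an additive $O(1/n)$ throughout an open set of distributions. The variance itself is typically of order $n$.

**Other item estimators** (Section 5). The asymptotic optimality extends, under the corresponding moment condition, from L\* to any nonnegative unbiased item estimator. Its competitive ratio is retained up to a factor $1+\epsilon$.

The construction borrows from survival analysis, since a seed acts as a censoring time. Passing the weight of a censored item to the survivors is Efron's redistribution to the right [6]. Malani [11] and Murray and Tsiatis [12] use it within strata defined by time-dependent covariates. Their estimators are in general biased, because a stratum can run out of survivors. P\* switches to L\* before this happens.

The quantity $\mathrm{opt}(\mu)+\operatorname{Var}_\mu f$ is the semiparametric bound for monotone missing data [13]. Our lower bound adapts that of Godambe and Joshi [10] for sampling that reveals everything or nothing; see [1] for a recent minimax counterpart. Augmented inverse probability estimators [13] attain the semiparametric bound under regularity conditions. They can be negative, however, and fitting their coefficients to the same sample introduces bias (see, for example, [14]).

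What is new here is that efficiency is obtained together with exact unbiasedness, nonnegativity, and a multiplicative guarantee on every data set. The main tool is a second moment bound for the redistributed weights (Lemma 3.2), which does not deteriorate with the depth or shape of the sampling scheme.

## 2 Preliminaries

**Time.** Put $t=\ln(1/u)$ and $C_t(v)=S^*(v,e^{-t})$. The *lower bound function*

$$\ell_v(t)=\inf\{f(z):z\in C_t(v)\}$$

is nondecreasing in $t$. As in [2], we take it to be right-continuous in $t$. We assume that $\ell_v(t)\to f(v)$, which is the condition for a nonnegative unbiased item estimator to exist [2, 5].

A subscript $i$ stands for $v_i$, so $f_i=f(v_i)$. The variables $T_i=\ln(1/u_i)$ are independent and exponential with mean 1. Item $i$ is *alive* before time $T_i$ and *dies* at $T_i$. Its outcome reveals $T_i$ and all the sets $C_t(v_i)$ with $t\le T_i$. In this notation the L\* estimate is

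$$\hat f^{(L)}_i=\ell_i(0)+\int_{(0,T_i]}e^t\,d\ell_i(t).\tag{1}$$

We write $\mathsf E[Y;A]$ for $\mathsf E[Y\mathbf 1_A]$.

**Forecasts.** Let $\hat f$ be an unbiased item estimator, and let $\varphi_v(t)$ be its value on data $v$ and seed $e^{-t}$. Define

$$h_v(t)=e^{-t}\varphi_v(t),\qquad M_v(t)=\int_0^th_v(s)\,ds,\qquad g_v(t)=M_v(t)+h_v(t).$$

All three depend on $v$ only through $C_t(v)$. We call $g$ the *forecast* of $\hat f$. Integration by parts in (1) shows that the forecast of L\* is $\ell$. The following identity is known from the study of hazard rates [8].

**Lemma 2.1.** $\displaystyle \operatorname{Var}[\hat f\mid v]=\int_0^\infty e^t\,(f(v)-g_v(t))^2\,dt.$

*Proof.* Let $A(t)=e^t(f(v)-M_v(t))$, the expected estimate given survival to time $t$. Then $A'=A-\varphi_v$ and $f(v)-g_v=e^{-t}(A-\varphi_v)$. Differentiation gives

$$\int_0^te^{-s}\varphi_v^2\,ds+e^{-t}A(t)^2=f(v)^2+\int_0^te^{-s}(A-\varphi_v)^2\,ds .$$

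The left side tends to $\mathsf E[\hat f^2\mid v]$. This is immediate when that moment is infinite. Otherwise it follows from $e^{-t}A(t)^2\le\int_t^\infty e^{-s}\varphi_v^2\,ds\to0$. ∎

**The hindsight benchmark.** At time $t$, divide the items into classes $c$ according to $C_t(v_i)$, and let $\bar f_c$ be the mean of $f_i$ over $c$. A forecast is constant on each class. Every unbiased item estimator therefore satisfies

$$\sum_i\operatorname{Var}[\hat f\mid v_i]\ \ge\ \mathrm{OPT}(x):=\int_0^\infty e^t\sum_c\sum_{i\in c}(f_i-\bar f_c)^2\,dt .\tag{2}$$

**Projections.** If $U_1,\dots,U_r$ are independent, the centered variables $\mathsf E[Y\mid U_j]-\mathsf EY$ are orthogonal. Hence

$$\operatorname{Var}Y\ \ge\ \sum_j\operatorname{Var}\mathsf E[Y\mid U_j].\tag{3}$$

**Borel problems.** For random data on a continuous domain we need measurability. A problem is *Borel* if the following hold:

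- $\mathbf V$ is a standard Borel space and $f$ is Borel.
- Outcomes are encoded in some $\mathbb R^D$ by a Borel map $(v,u)\mapsto S(v,u)$.
- The outcome and the lower bound at a seed $u'\ge u$ are Borel functions of $(S(v,u),u')$.

Estimators are then taken to be Borel. Coordinated probability-proportional-to-size sampling with a continuous $f$ on the nonnegative orthant is an example. We write $\mathcal F_t$ for the $\sigma$-field on $\mathbf V$ generated by $S(\cdot,e^{-t})$.

## 3 The P\* Estimator

A *grouping* is a family of partitions $\Pi_t$ of $\mathbf V$ that become finer as $t$ increases, such that each block of $\Pi_t$ is a union of sets $C_t(v)$. The *outcome grouping* has the sets $C_t(v)$ themselves as blocks. Coarser groupings will be needed for continuous domains.

Fix a data set, a grouping and an integer $k\ge1$. The items whose vectors lie in one block of $\Pi_t$ form a *group* at time $t$. Groups split at no more than $n-1$ times. Almost surely, no death coincides with another death, a split, or a jump of some $\ell_i$.

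Let $J_i(t)$ be the number of live items *other than $i$* in the group of $i$. The *weight* $W_i(t)$ starts at 1 and evolves as follows.

- While $J_i\ge k$, it changes only when one of these $J_i$ items dies. It is then multiplied by $1+1/J_i$, with $J_i$ counted just before the death.
- Once $J_i<k$, it grows according to $W_i'=W_i$.

The P\* estimator replaces $e^t$ in (1) by this weight:

$$\hat F^{(P)}=\sum_i P_i,\qquad P_i=\ell_i(0)+\int_{(0,T_i]}W_i(t)\,d\ell_i(t).\tag{4}$$

This is a function of the sample, since $W_i(t)$ for $t\le T_i$ depends only on death times and on the groups of items while they are alive.

We use three properties of the weights. First, $(W_i,J_i)$ is independent of $T_i$. Second, all live members of a group have the same weight, because they were in the same group at all earlier times. Third, $W_i(t)\le ne^t$, because the factors $1+1/J$ involve distinct values of $J$.

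For a group $c$ at time $t$, let $n_c$ be its size and $\lambda_c=n_ce^{-t}$ its expected number of live members. Put $R_i(t)=f_i-\ell_i(t)$, let $\bar R_c$ be the mean of $R_i$ over $c$, and define

$$Q_c=\sum_{i\in c}R_i^2,\qquad D_c=\sum_{i\in c}(R_i-\bar R_c)^2\le Q_c .$$

**Theorem 3.1.** For every data set, grouping and $k\ge1$, each $P_i$ is nonnegative with mean $f_i$, and

$$\operatorname{Var}[\hat F^{(P)}\mid x]\le\int_0^\infty e^t\sum_c\min\Big\{\Big(1+\frac2k\Big)Q_c,\ \ D_c+\frac{k+25}{\lambda_c}Q_c\Big\}\,dt .\tag{5}$$

In particular, $\operatorname{Var}[\hat F^{(P)}\mid x]\le(1+2/k)\sum_i\operatorname{Var}[\hat f^{(L)}\mid v_i]$.

We first control the weights. Fix $i$, and write $X(t)=e^{-t}W_i(t)$ and $J=J_i$. Define the nondecreasing function

$$\eta(J)=\frac{J+1}{J+2}\quad(J\ge k-1),\qquad \eta(J)=\frac k{k+1}\quad(J\le k-1).$$

**Lemma 3.2.** We have $\mathsf EX(t)=1$. Let $c$ be the group of $i$ at time $t$, and let $B\sim\mathrm{Bin}(n_c+1,e^{-t})$. For every nonincreasing $\phi:\{-2,-1,0,\dots\}\to[0,\infty)$,

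$$\mathsf E\big[X(t)^2\,\eta(J(t))\,\phi(J(t))\big]\le\mathsf E\,\phi(B-2).\tag{6}$$

*Proof.* When $J\ge k$, the process $X$ decays at rate 1 and is multiplied by $1+1/J$ at rate $J$. When $J<k$, it is constant. So $X$ is a bounded martingale, and $\mathsf EX(t)=1$.

For $s\le t$, let $y(s)$ count the live members of $c\setminus\{i\}$. Then $y(s)\le J(s)$, $y(0)=n_c-1$ and $y(t)=J(t)$. Put

$$\Phi(s,y)=\mathsf E\,\phi\big(\mathrm{Bin}(y+2,e^{-(t-s)})-2\big),\qquad \delta\Phi=\Phi(s,y-1)-\Phi(s,y)\ge0 .$$

The backward equation of the pure death process is $\partial_s\Phi=-(y+2)\,\delta\Phi$. We claim that

$$U(s)=X(s)^2\,\eta(J(s))\,\Phi(s,y(s))$$

is a supermartingale on $[0,t]$.

Suppose that $J\ge k$. Each of the $J$ possible deaths multiplies $X^2\eta(J)$ by

$$\Big(\frac{J+1}J\Big)^2\frac{\eta(J-1)}{\eta(J)}=1+\frac2J,$$

and $y$ of them also decrease $y$. The drift of $U$, divided by $X^2\eta(J)$, is therefore

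$$-2\Phi+\partial_s\Phi+J\cdot\frac2J\,\Phi+y\Big(1+\frac2J\Big)\delta\Phi=\Big(\frac{2y}J-2\Big)\delta\Phi\le0 .$$

If $J<k$, then $X$ and $\eta(J)$ are constant, and the normalized drift is $\partial_s\Phi+y\,\delta\Phi=-2\,\delta\Phi\le0$. A split leaves $X$ and $y$ unchanged and cannot increase $\eta(J)$.

Since $U$ is bounded, the claim follows. Thus $\mathsf EU(t)\le U(0)\le\Phi(0,n_c-1)$, which is (6). ∎

We will use three consequences, all at time $t$:

$$\mathsf E\big[X^2(1+\tfrac1J);\,J\ge k\big]+\mathsf E[X^2;\,J<k]\le1+2/k,\tag{7}$$

$$\mathsf E\big[X^2(1+\tfrac1J)^2;\,J\ge k\big]\le1+20/\lambda_c,\tag{8}$$

$$\mathsf E[X^2;\,J<k]\le(k+5)/\lambda_c.\tag{9}$$

For (7), take $\phi=1$. The ratio $(1+1/J)/\eta(J)$ equals $1+2/J$ when $J\ge k$, and $1/\eta(J)=1+1/k$ when $J<k$.

For (8) and (9) we use $\mathsf E[1/(B+1)]\le e^t/(n_c+2)\le1/\lambda_c$. When $J\ge k$, we have $(1+1/J)^2/\eta(J)\le1+5/J$. Taking $\phi(y)=1+5/\max\{y,1\}$ and using $\max\{B-2,1\}\ge(B+1)/4$ gives (8).

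Taking $\phi(y)=\mathbf 1\{y<k\}$ bounds the left side of (9) by

$$\frac{k+1}k\Pr[B+1\le k+2]\le\frac{(k+1)(k+2)}{k\lambda_c}\le\frac{k+5}{\lambda_c}.$$

Next we express the variance through the effect of each death. Let $j$ be alive at time $t$. Let $A$ be the set of live members of its group, $W$ their common weight, and $J=|A|-1$. Let $\bar R_A$ be the mean of $R_i(t)$ over $A$. Define

$$\Delta_j(t)=\begin{cases}W\,(1+1/J)\,(\bar R_A-R_j)&\text{if }J\ge k,\\ -W R_j&\text{if }J<k.\end{cases}\tag{10}$$

**Lemma 3.3.** $\displaystyle \mathsf E\big(\hat F^{(P)}-F\big)^2\le\int_0^\infty\sum_j\mathsf E[\Delta_j(t)^2;\,T_j>t]\,dt.$

*Proof.* Let $Z_i(t)=\mathbf 1\{T_i>t\}W_i(t)$ and $\nu_j(t)=\mathbf 1\{T_j\le t\}-\min\{t,T_j\}$. The $\nu_j$ are orthogonal martingales with predictable variation $\min\{t,T_j\}$.

Set $\kappa_{ii}=-1$. For $j\ne i$, set $\kappa_{ij}=1/J_i$ if $j$ is a live member of the group of $i$ and $J_i\ge k$, and $\kappa_{ij}=0$ otherwise. Evaluate these just before time $t$. Then $\sum_j\kappa_{ij}=-\mathbf 1\{J_i<k\}$, so the rules for the weights say exactly that

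$$dZ_i=Z_i(t-)\sum_j\kappa_{ij}\,d\nu_j .$$

Consider

$$Y(t)=\sum_i\Big(\ell_i(0)+\int_{(0,t]}Z_i(s-)\,d\ell_i(s)+Z_i(t)R_i(t)\Big).$$

Integration by parts gives

$$Y(t)-F=\sum_i\int_{(0,t]}R_i\,dZ_i=\sum_j\int_{(0,t]}\Big(\sum_iR_iZ_i(s-)\kappa_{ij}\Big)\,d\nu_j .$$

The inner sum is $\Delta_j$, evaluated on the state just before time $s$. It is bounded on bounded intervals, so

$$\mathsf E(Y(t)-F)^2=\int_0^t\sum_j\mathsf E[\Delta_j^2;\,T_j>s]\,ds .$$

Almost surely $Y(t)=\hat F^{(P)}$ for $t\ge\max_iT_i$. Fatou's lemma completes the proof. ∎

*Proof of Theorem 3.1.* Nonnegativity is clear from (4). Independence and Lemma 3.2 give $\mathsf E[W_i(t);\,T_i\ge t]=1$. Hence $\mathsf EP_i=\ell_i(0)+\int d\ell_i=f_i$.

Fix $t$ and a group $c$. Put $X_j=e^{-t}W_j$. By independence, for any $\omega\ge0$,

$$\mathsf E[W_j^2\,\omega(J_j);\,T_j>t]=e^t\,\mathsf E[X_j^2\,\omega(J_j)].\tag{11}$$

When $J\ge k$, we bound $\sum_{j\in A}(R_j-\bar R_A)^2$ in two ways.

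First, since all $R_j\ge0$, we have $(\sum_AR_j)^2\ge\sum_AR_j^2$. The sum is therefore at most $\frac J{J+1}\sum_AR_j^2$. By (10), (11) and (7), the group contributes at most $e^t(1+2/k)Q_c$ to the integrand of Lemma 3.3.

Second, the sum is at most $\sum_A(R_j-\bar R_c)^2$. By (10), (11), (8) and (9), the group contributes at most

$$e^t\Big[\Big(1+\frac{20}{\lambda_c}\Big)D_c+\frac{k+5}{\lambda_c}Q_c\Big].$$

Together with $D_c\le Q_c$, this proves (5). Finally, Lemma 2.1 shows that $\int e^t\sum_cQ_c\,dt$ is the variance of the sum of L\* estimates. ∎

**Domain queries.** The weights do not depend on $f$, and the proof uses only that $\ell_i\ge0$ increases to $f_i$. We may therefore replace $\ell_i$ and $f_i$ by zero outside any set $H$ of items. Thus $\sum_{i\in H}P_i$ is nonnegative and unbiased for $\sum_{i\in H}f_i$, with at most $1+2/k$ times the variance of L\* on $H$.

**Computation.** Suppose that the outcome sets change at $d$ seed values, and that the outcome sets and lower bounds of each item are given. Sorting the seeds and keeping one weight per group evaluates (4) in $O(n\log n+nd)$ operations.

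As defined, P\* reads the seeds of all $n$ items, including items with no sampled entry. To avoid this, use $W_i'=W_i$ for as long as the block of $v_i$ contains a vector with no sampled entry. In this initial phase $X=1$ and $\eta(J)$ can only decrease, so Lemma 3.2 still holds. Then (5) holds with $Q_c$ in place of the minimum for these groups, and unsampled items affect no other item.

## 4 Optimality

### 4.1 Regret

A *$(K,p)$-problem* is one in which $0\le f\le1$, the function $f$ is constant on all outcome sets with $u\le p$, and for each $u$ it is nonconstant on at most $K$ outcome sets.

**Theorem 4.1.**

(a) For a $(K,p)$-problem, P\* with the outcome grouping satisfies, for all $n$ and $x$,

$$\operatorname{Var}[\hat F^{(P)}\mid x]\le\mathrm{OPT}(x)+\frac{(k+25)K}{2p^2}.$$

(b) For all $K\ge1$ and $p\le1/2$ there is a $(K,p)$-problem with the following property. For each $n\ge K/(2p)$, every unbiased estimator of the sum has variance at least $\mathrm{OPT}(x)+K/(128p^2)$ on some $x$.

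*Proof.* (a) The lower bound is constant on each group, so $\int e^t\sum_cD_c\,dt=\mathrm{OPT}(x)$. We have $Q_c/\lambda_c\le e^t$, and $Q_c=0$ when $f$ is constant on the outcome set. The remaining part of (5) is thus at most $(k+25)K\int_0^{\ln(1/p)}e^{2t}\,dt$.

(b) Let $\mathbf V=([K]\times\{0,1\})\cup\{*\}$, with $f(a,b)=b$ and $f(*)=0$. The outcome always reveals $a$ or $*$, and it reveals $b$ exactly when $u\le p$. Put $s=\lfloor1/(2p)\rfloor\ge1/(4p)$. For $\mathbf b\in\{0,1\}^K$, let $x_{\mathbf b}$ contain $s$ copies of each $(a,b_a)$, padded with copies of $*$. Then $\mathrm{OPT}(x_{\mathbf b})=0$.

Given an unbiased $\hat F$, let $G_a$ be its conditional expectation given the $s$ seeds of block $a$, minus $s\sum_{a'\ne a}b_{a'}$. The mean of $G_a$ is $sb_a$. With probability $(1-p)^s\ge1/2$, all of these seeds exceed $p$, and then $G_a$ does not depend on $b_a$.

Since $G^2+(G-s)^2\ge s^2/2$, the variance of $G_a$ averaged over $b_a$ is at least $s^2/8$. By (3), the variance of $\hat F$ averaged over $\mathbf b$ is at least $Ks^2/8\ge K/(128p^2)$. ∎

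### 4.2 Arbitrary distributions

Consider a Borel problem, and let $v_1,\dots,v_n$ be drawn independently from a distribution $\mu$ with $\mathsf E_\mu f^2<\infty$. Define

$$\mathrm{opt}(\mu)=\int_0^\infty e^t\,\mathsf E_\mu\big(f-\mathsf E_\mu[f\mid\mathcal F_t]\big)^2\,dt .$$

If $\mu$ is the empirical distribution of a data set $x$, then $n\cdot\mathrm{opt}(\mu)=\mathrm{OPT}(x)$.

On a continuous domain the outcome groups may all be singletons, so we coarsen them. For $m\ge1$, partition $\mathbb R^D$ into the dyadic cubes of side $2^{-m}$ in $[-m,m)^D$ and one remaining cell. Two vectors share a block of $\Pi_t^{(m)}$ if their outcomes lie in the same cell at every time $s\le\min\{t,m\}$ that is a multiple of $2^{-m}$.

This is a grouping, and it becomes finer as $m$ increases. It has at most $K_m=((m2^{m+1})^D+1)^{m2^m+1}$ blocks. Let $m(n)$ be the largest $m$ with $K_m\le n^{1/4}$. If there is none, use a single block.

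**Theorem 4.2.** Let $\hat F_n^{(P)}$ be the P\* estimator with grouping $\Pi^{(m(n))}$ and $k=\lceil\sqrt n\rceil$. For every $\mu$ with $\mathsf E_\mu f^2<\infty$:

(a) Every unbiased estimator $\hat F$ of the sum satisfies $\mathsf E_\mu\operatorname{Var}[\hat F\mid x]\ge n\cdot\mathrm{opt}(\mu)$.

(b) If $\mathsf E_\mu\operatorname{Var}[\hat f^{(L)}\mid v]<\infty$, then $\frac1n\mathsf E_\mu\operatorname{Var}[\hat F^{(P)}_n\mid x]\to\mathrm{opt}(\mu)$.

(c) Otherwise, every nonnegative unbiased estimator of the sum has infinite expected variance, for every $n$.

We state the limiting step in a form that also serves Section 5.

**Lemma 4.3.** Let $\Pi^\circ$ be a grouping in which each $\Pi^\circ_t$ has countably many blocks, all in $\mathcal F_t$. Let $R_v(t)=f(v)-g_v(t)$, where either $g=\ell$, or $g$ is a forecast that is constant on the blocks of $\Pi^\circ_t$ for each $t$. Assume that $\int e^t\,\mathsf E_\mu R(t)^2\,dt<\infty$ and $k=O(\sqrt n)$. Define the groups by the common refinement of $\Pi^\circ$ and $\Pi^{(m(n))}$. Then

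$$\limsup_{n\to\infty}\frac1n\,\mathsf E_\mu\int_0^\infty e^t\sum_c\min\Big\{6Q_c,\ D_c+\frac{k+25}{\lambda_c}Q_c\Big\}\,dt\le\mathrm{opt}(\mu).$$

*Proof.* After division by $n$, the expected integrand is at most $6e^t\,\mathsf E_\mu R(t)^2$. By the reverse Fatou lemma, it suffices to bound its upper limit for almost every $t$.

Let $\mathcal F_{t-}$ be generated by the $\mathcal F_s$ with $s<t$. Fix $t>0$ such that $\mathsf E_\mu R(t)^2<\infty$ and, $\mu$-almost surely,

$$\mathsf E_\mu[f\mid\mathcal F_{t-}]=\mathsf E_\mu[f\mid\mathcal F_t],\qquad \ell(t-)=\ell(t).$$

Almost every $t$ qualifies, because $\mathsf E_\mu(\mathsf E_\mu[f\mid\mathcal F_t])^2$ and $\mathsf E_\mu\ell(t)$ are monotone in $t$ and so have countably many discontinuities.

Let $\mathcal G_n\subseteq\mathcal F_t$ be generated by the blocks at time $t$. These $\sigma$-fields increase to a limit that contains $\mathcal F_{t-}$ and $\Pi^\circ_t$. The function $\mathsf E_\mu[R\mid\mathcal F_t]=\mathsf E_\mu[f\mid\mathcal F_t]-g(t)$ is almost surely equal to a function measurable with respect to that limit. Since a group's mean minimizes its sum of squares, martingale convergence gives

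$$\frac1n\,\mathsf E_\mu\sum_cD_c\le\mathsf E_\mu\big(R-\mathsf E_\mu[R\mid\mathcal G_n]\big)^2\longrightarrow\mathsf E_\mu\big(f-\mathsf E_\mu[f\mid\mathcal F_t]\big)^2 .$$

Fix $\epsilon>0$ and call a group *small* if $(k+25)/\lambda_c>\epsilon$. A small group has $O(\sqrt n)$ members. Every other group contributes at most $D_c+\epsilon Q_c$ to the sum.

Choose a union $E$ of finitely many blocks of $\Pi_t^\circ$ with $\mathsf E_\mu[R^2;\,v\notin E]\le\epsilon$. Choose $H$ with $\mathsf E_\mu[R^2;\,R^2>H]\le\epsilon$. There are $O(n^{1/4})$ groups inside $E$, so the small ones among them hold $O(n^{3/4})$ items. Therefore

$$\mathsf E_\mu\sum_{c\text{ small}}Q_c\le2\epsilon n+O(Hn^{3/4}).$$

Let $n\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Theorem 4.2.* (a) Fix all vectors except $v_i$. Then $\mathsf E[\hat F\mid u_i]-\sum_{j\ne i}f_j$ is a function of the outcome of item $i$, and it is an unbiased item estimator of $f$. Its forecast at time $t$ is $\mathcal F_t$-measurable. By Lemma 2.1, its variance averaged over $v_i\sim\mu$ is at least $\mathrm{opt}(\mu)$. Average over the other vectors and apply (3).

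(b) Combine (a), Theorem 3.1, and Lemma 4.3 with $g=\ell$ and the trivial $\Pi^\circ$.

(c) Fix $v_2,\dots,v_n$ and put $a=\sum_{j\ge2}f_j$. Then $\psi(u_1)=\mathsf E[\hat F\mid u_1]$ is a nonnegative unbiased item estimator of $f+a$. For $u=e^{-t}$, the integral $\int_u^1\psi$ is the same for all vectors in $C_t(v_1)$, so it is at most $\ell_1(t)+a$. Hence $R_1(t)\le\int_0^u\psi$. Lemma 2.1 and Hardy's inequality give

$$\operatorname{Var}[\hat f^{(L)}\mid v_1]\le\int_0^1\Big(\frac1u\int_0^u\psi\Big)^2du\le4\int_0^1\psi^2\le4\operatorname{Var}[\hat F\mid x]+4F(x)^2 .$$

Take expectations and use $\mathsf E_\mu F^2<\infty$. ∎

### 4.3 Second-order optimality

Now let $\mathbf V$ be finite. Vectors that are never distinguished have the same value of $f$, and we merge them. Since $\mathsf E_\mu\mathrm{OPT}(x)\le n\cdot\mathrm{opt}(\mu)$, Theorem 4.1 shows that P\* with fixed $k$ has expected variance $n\cdot\mathrm{opt}(\mu)+O(1)$. We show that even the $O(1)$ term cannot be improved on an open set of distributions.

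A *smooth prior* is a probability density $\xi^2$ on the simplex of distributions over $\mathbf V$, where $\xi$ is continuously differentiable and has compact support in the interior. Every nonempty open set of distributions carries such a prior.

**Theorem 4.4.** Fix a finite problem, an integer $k\ge1$ and a smooth prior, and use the outcome grouping. Draw $\mu$ from the prior and $x$ from $\mu^n$. There is a constant $C$ such that, for all $n$, every unbiased estimator $\hat F$ of the sum satisfies

$$\mathsf E\operatorname{Var}[\hat F\mid x]\ \ge\ \mathsf E\operatorname{Var}[\hat F^{(P)}\mid x]-C/n .$$

The competitor $\hat F$ may depend on the prior and may be negative. The result is in the spirit of the second-order efficiency of maximum likelihood [7]. The proof uses the integration by parts behind the van Trees inequality [9].

*Proof.* **The tree.** Let $1=p_0>p_1>\dots>p_d>p_{d+1}=0$ be such that the outcome sets are fixed on each interval $(p_{a+1},p_a]$. The outcome sets on that interval are the nodes at level $a$ of a tree. Its root is $\mathbf V$, at level $-1$, and its leaves are the single vectors, at level $d$. For an internal node $w$ at level $a-1$, put $p_w=p_a$.

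For a node $e$ at level $a\ge0$, let $N_e$ count the items with $v_i\in e$ and $u_i\le p_a$. Put $N_{\rm root}=n$. For internal $w$, let $N_w^+$ be the sum of $N_e$ over the children $e$ of $w$.

Parametrize $\mu$ by the ratios $q_e=\mu(e)/\mu(\mathrm{parent}(e))$, which range over a product of simplices. This change of variables is a diffeomorphism of the interiors. So the prior density $\pi(q)$ is again the square of a compactly supported $C^1$ function. Given the seeds, the likelihood of the sample $\mathcal S$ is $L(q)=\prod_eq_e^{N_e}$. Write $\theta_w=\mathsf E_\mu[f\mid v\in w]$ and $\theta=\theta_{\rm root}$.

**Reduction.** We may assume that $\hat F$ has finite expected variance. The difference $\Lambda=\hat F-\hat F^{(P)}$ is a function of $\mathcal S$ with $\mathsf E[\Lambda\mid q,x]=0$. For any square-integrable $\psi(q)$, put

$$\Gamma=\mathsf E\big[\hat F^{(P)}-n\theta-\psi\ \big|\ \mathcal S\big].$$

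Since $\Lambda$ is orthogonal to $F$, $\theta$ and $\psi$,

$$\mathsf E(\hat F-F)^2-\mathsf E(\hat F^{(P)}-F)^2=\mathsf E\Lambda^2+2\,\mathsf E[\Lambda\Gamma]\ge-\mathsf E\Gamma^2 .$$

It remains to find $\psi$ with $\mathsf E\Gamma^2=O(1/n)$.

**The estimator when all groups are large.** Let $G$ be the event that $N_w^+\ge k+1$ for all internal $w$. On $G$, a live item in $w$ has, at time $\ln(1/p_w)$, the weight

$$W_w=\prod_{w'}\frac{N_{w'}}{N_{w'}^+},$$

where $w'$ ranges over the path from the root to $w$.

Let $\hat\mu$ be the distribution with ratios $\hat q_e=N_e/N^+_{\mathrm{parent}(e)}$. By induction, $W_wN_w^+=n\hat\mu(w)$ and $W_wN_e=n\hat\mu(e)$ for each child $e$ of $w$. Summing the increments of the lower bound in (4) gives $\hat F^{(P)}=n\,\mathsf E_{\hat\mu}f$. Telescoping over the tree then gives, on $G$,

$$\hat F^{(P)}-n\theta=\sum_wW_wA_w,\qquad A_w=\sum_{e\text{ child of }w}N_e(\theta_e-\theta_w).$$

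**Integration by parts.** Let $b_w$ be the vector field with components $q_e(\theta_e-\theta_w)$ for the children $e$ of $w$, and zero elsewhere. It is smooth and tangent to the product of simplices, and $A_w=b_w\cdot\nabla\log L$. Therefore

$$\mathsf E[A_w\mid\mathcal S]=\frac{\int\pi\,b_w\cdot\nabla L}{\int\pi L}=-\mathsf E[\chi_w\mid\mathcal S],\qquad\chi_w=\frac{\operatorname{div}(\pi b_w)}{\pi}.$$

Here $\operatorname{div}(\pi b_w)$ vanishes wherever $\pi$ does, and $\mathsf E\chi_w^2<\infty$ because $\pi$ is the square of a $C^1$ function. Choose $\psi=-\sum_w\chi_w/p_w$. On $G$ we obtain

$$\Gamma=\sum_w(1/p_w-W_w)\,\mathsf E[\chi_w\mid\mathcal S].\tag{12}$$

**Error terms.** Given $q$, each count is binomial with $n$ trials. Its success probability is bounded away from zero, uniformly on the support of $\pi$. Except with probability $e^{-\Omega(n)}$, all counts are at least half their means, and then $G$ holds if $n$ is large.

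In that region, $W_w$ is a Lipschitz function of the counts divided by $n$, and it equals $1/p_w$ at their means. Everywhere on $G$ we have $W_w\le n$. Hence, uniformly in $q$,

$$\mathsf E[(W_w-1/p_w)^2;\,G\mid q]=O(1/n).$$

By (12) and Jensen's inequality, $\mathsf E[\Gamma^2;G]=O(1/n)$. Finally, $\hat F^{(P)}\le n^2\max f/p_d$ always, so $\mathsf E[\Gamma^2;G^c]=O(n^4)\,e^{-\Omega(n)}$. ∎

## 5 Pooling Other Estimators

We now start from an arbitrary nonnegative unbiased item estimator $\hat f$, with $\varphi$, $h$, $M$ and $g$ as in Section 2. It may, for example, have a better competitive ratio than L\*.

Suppose first that $\varphi_v(t)$ is constant on each block of $\Pi_t$, for every $t$. Then so are $h$, $M$ and $g$. Let $\sigma_i$ be the first time at which $J_i<k$, and define

$$\hat F=\sum_i\Big(\int_0^{\min\{\sigma_i,T_i\}}W_ih_i\,dt+\mathbf 1\{T_i>\sigma_i\}\,W_i(T_i)\,h_i(T_i)\Big).\tag{13}$$

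**Lemma 5.1.** The estimator (13) is nonnegative and unbiased. If $\hat f$ has finite variance on each $v_i$, then (13) satisfies (5) with $R_i=f_i-g_i$ and with $(1+1/k)(1+2/k)$ in place of $1+2/k$.

*Proof.* Given the other seeds, the $i$th summand has mean $\int_0^\infty e^{-t}W_ih_i\,dt$. By Lemma 3.2, its overall mean is $\int h_i=f_i$.

Let $Y(t)$ be the part of (13) accrued by time $t$, plus $\sum_iZ_i(t)(f_i-M_i(t))$. As in Lemma 3.3,

$$dY=\sum_i(f_i-M_i)\,dZ_i+\sum_j\mathbf 1\{J_j<k\}\,W_jh_j\,d\nu_j .$$

When $J<k$, the coefficient of $d\nu_j$ is $-W(f_j-g_j)$. When $J\ge k$, it is $W(1+1/J)(\bar f_A-f_j)$, because $M$ is constant on the group. Since $g$ is also constant on the group, both cases agree with (10) for $R=f-g$. The coefficients are square-integrable on bounded intervals, because $\hat f$ has finite variance. So Lemma 3.3 holds.

The proof of Theorem 3.1 used $R\ge0$ only in its first bound. We replace that bound by $\sum_A(R_j-\bar R_A)^2\le\sum_AR_j^2$. We then apply (6) with $\phi=1$, noting that $(1+1/J)^2/\eta(J)\le(1+1/k)(1+2/k)$ for $J\ge k$. ∎

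**Theorem 5.2.** Let $\hat f$ be a nonnegative unbiased item estimator for a Borel problem, and let $\epsilon>0$. There are nonnegative unbiased estimators $\hat F_n$ of the sum with the following properties.

(a) For every $n$ and every data set,
$$\operatorname{Var}[\hat F_n\mid x]+\sum_if_i^2\ \le\ (1+\epsilon)\sum_i\mathsf E[\hat f^2\mid v_i].$$

(b) For every $\mu$ with $\mathsf E_\mu\mathsf E[\hat f^2\mid v]<\infty$, we have $\frac1n\mathsf E_\mu\operatorname{Var}[\hat F_n\mid x]\to\mathrm{opt}(\mu)$.

The sum of the estimates $\hat f$ satisfies (a) with equality and $\epsilon=0$. In this sense its competitive ratio is preserved up to a factor $1+\epsilon$.

*Proof.* We first round $\hat f$ so that it is constant on the blocks of a countable grouping. Fix a small $\delta>0$. Let $I_a=[a\delta,(a+1)\delta)$ and $\rho_a=\Pr[T\in I_a]=e^{-a\delta}(1-e^{-\delta})$. For $a\ge1$, let $y_a=\int_{I_{a-1}}h_v$, which is known at time $a\delta$.

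Put $z_0=0$. Let $y_a'$ be the largest element of $\{0\}\cup\{(1+\delta)^j:j\in\mathbb Z\}$ that is at most $y_a+z_{a-1}$, and let $z_a=y_a+z_{a-1}-y_a'$. Then $0\le z_a\le\delta y_a'$.

Define $\hat f'=y_a'/\rho_a$ when $T\in I_a$, with $y_0'=0$. Since $\sum_ay'_a\le f(v)$, we have $z_a\to0$. So $\sum_ay_a'=f(v)$, and $\hat f'$ is nonnegative and unbiased.

Write $\|y\|^2=\sum_{a\ge1}y_a^2/\rho_a$. Cauchy–Schwarz gives $\|y\|^2\le e^\delta\,\mathsf E[\hat f^2\mid v]$. From $y_a'\le y_a+\delta y'_{a-1}$, every finite truncation of $y'$ satisfies $\|y'\|\le\|y\|+\delta e^{\delta/2}\|y'\|$. Hence

$$\mathsf E[\hat f'^2\mid v]=\|y'\|^2\le\frac{e^\delta}{(1-\delta e^{\delta/2})^2}\,\mathsf E[\hat f^2\mid v].$$

For $t\in I_a$, let $\Pi_t^\circ$ group vectors by $(y_1',\dots,y_a')$. It has countably many blocks, and the estimate $\hat f'$ at time $t$ is constant on each. Apply (13) to $\hat f'$, using the common refinement of $\Pi^\circ$ and $\Pi^{(m(n))}$ and $k=\max\{k_0,\lceil\sqrt n\rceil\}$.

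Lemmas 5.1 and 2.1 give (a) when $\delta$ is small and $k_0$ is large, both depending only on $\epsilon$. Lemmas 5.1 and 4.3, together with Theorem 4.2(a), give (b). ∎

On a countable domain no rounding is needed, since $\Pi^\circ$ can be the outcome grouping. Part (a) then improves to

$$\operatorname{Var}[\hat F_n\mid x]\le(1+\epsilon)\sum_i\operatorname{Var}[\hat f\mid v_i].$$

## 6 Conclusion

For a single item, one must trade performance on one data vector against performance on another. For a sum over many items, the sample itself shows which vectors are common. P\* uses this information without giving up unbiasedness or nonnegativity, and its worst-case loss relative to L\* can be made as small as we like.

Three questions remain. Our proofs use full independence of the seeds and fixed thresholds, so they do not cover bottom-$k$ samples, where the thresholds depend on other items. Samples that are independent across instances do not have nested outcomes, and would need a different rule for passing weight. Finally, Theorem 4.2 gives no rate of convergence on continuous domains. Inequality (5) holds for every grouping and should yield rates under smoothness assumptions, but we have not determined the best ones.

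## References

[1] P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

[2] E. Cohen. Estimation for monotone sampling: Competitiveness and customization. In *PODC*, 2014. arXiv:1212.0243.

[3] E. Cohen. Variance competitiveness for monotone estimation: Tightening the bounds. arXiv:1406.6490, 2014.

[4] E. Cohen and H. Kaplan. Get the most out of your sample: Optimal unbiased estimators using partial information. In *PODS*, 2011. arXiv:1109.1325.

[5] E. Cohen and H. Kaplan. What you can do with coordinated samples. In *RANDOM*, 2013. arXiv:1206.5637.

[6] B. Efron. The two sample problem with censored data. In *Proc. Fifth Berkeley Symposium on Mathematical Statistics and Probability*, volume 4, 1967.

[7] B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.*, 3, 1975.

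[8] B. Efron and I. M. Johnstone. Fisher's information in terms of the hazard rate. *Ann. Statist.*, 18, 1990.

[9] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[10] V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations, I. *Ann. Math. Statist.*, 36:1707–1722, 1965.

[11] H. M. Malani. A modification of the redistribution to the right algorithm using disease markers. *Biometrika*, 82, 1995.

[12] S. Murray and A. A. Tsiatis. Nonparametric survival estimation using prognostic longitudinal covariates. *Biometrics*, 52:137–151, 1996.

[13] J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.*, 89, 1994.

[14] J. Zhao. Optimal control variates for survey sampling and causal inference. arXiv:2608.15333, 2026.
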